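# Stochastic Simplex–Spectrahedron Games Take $\tilde\Theta(\epsilon^{-3})$ Sample–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic saddle point problems in which a proximal-friendly function on the simplex is coupled bilinearly to the spectrahedron, or to the nuclear-norm ball, by random matrices of spectral norm at most one. On these domains linear minimization is performed by an iterative eigensolver, whose basic operation multiplies one sampled matrix by one vector. Allowing samples to be reused, we determine the number of such products up to logarithmic factors: i) $\tilde O(\epsilon^{-2})$ samples and $\tilde O(\epsilon^{-3})$ products give an $\epsilon$-saddle point of rank $\tilde O(\epsilon^{-1})$; ii) in dimensions polynomial in $1/\epsilon$, every randomized algorithm needs $\Omega(\epsilon^{-3}/\ln^2(1/\epsilon))$ products, even to estimate the optimal value. As a consequence, unit-trace semidefinite feasibility with $m$ constraints of order $n$, norm at most one and row sparsity $s$ is solved to accuracy $\epsilon$ in $\tilde O(ns/\epsilon^3+ms/\epsilon^2)$ arithmetic operations.

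## 1 Introduction

Many models with low-rank structure lead to composite saddle point problems
$$\min_{x_1}\max_{x_2}\ \mathbf E_\xi[\Phi(x_1,x_2,\xi)]+h_1(x_1)-h_2(x_2),$$
where $h_1$ has a cheap proximal operator and $h_2$ has only a cheap linear minimization oracle (LMO). For smooth $\Phi$, the Stochastic Semi-Proximal Mirror-Prox of He and Harchaoui [1, 2] uses $O(\epsilon^{-2})$ samples and $O(\epsilon^{-2})$ LMO calls. Neither count can be improved on general domains.

The motivating example there is the nuclear norm. For this example the two counts do not describe the work done. An LMO call computes a leading singular pair of a sum of sampled matrices, so it revisits the samples many times. The two oracles therefore have a common unit of cost: the product of one sampled matrix with one vector.

**The scope of this paper.** We ask how many such products are needed to solve
$$\mathrm{Opt}=\min_{y\in\Delta_m}\ \max_{X\succeq0,\ \operatorname{tr}X=1}\ \mathbf E_\xi\Big[\sum_{i=1}^m y_i\langle A_i^\xi,X\rangle\Big]+h(y),\tag{1}$$
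where $\Delta_m$ is the simplex, the $A_i^\xi$ are symmetric $n\times n$ matrices, and $h$ is proximal-friendly. The nuclear-norm ball is covered by the dilation $M\mapsto\left[\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right]$. With deterministic matrices and linear $h$, problem (1) is semidefinite feasibility. Sublinear-time solvers for that problem sample the constraints, so the same count governs their running time.

Earlier methods that avoid full decompositions compute about $\epsilon^{-2}$ eigenvectors or matrix exponential–vector products [1, 3, 4, 5, 6, 7]. For large $m$ and $n$, counting one product per sampled matrix gives the following costs.

- Sublinear solvers, from Garber and Hazan [4] to the recent work of Brandão, Dalzell, Gilyén and Vasconcelos [6], add one sampled constraint per round. Running $\epsilon^{-1/2}$ Lanczos steps on the accumulated sum in each round costs $\epsilon^{-9/2}$ products in total.
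- Stochastic linear solvers, as used by Allen-Zhu and Li [7], reduce this to $\epsilon^{-4}$.
- The method of [1] works with batches of size $\epsilon^{-1}$ and costs $\epsilon^{-7/2}$. Its constants involve Frobenius norms and can grow polynomially with $n$.

**Our contribution.** We show that the answer is $\tilde\Theta(\epsilon^{-3})$ under a spectral-norm bound alone. Our algorithm regularizes each iterate toward one anchor per dyadic time scale. The regularization pays for the variance of sketching the differences between successive anchors, so $\tilde O(1/\epsilon)$ exponential–vector products suffice. Our lower bound encodes the $\ell_1$ norm of a hidden vector in the value of (1), in a basis where each product says little about every coordinate.

Several ingredients are borrowed.

- Deflation before sampling is the idea of Hutch++ [8], also used within an interior-point method in [9].
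- Regularizing toward the reference point of an estimator comes from [10], and a hierarchy of reference points appears in [11].
- The extrapolation step is from [12], and increasing regularization follows [13].
- Clipped $\ell_2$ sampling is from [14], and [6] uses one sampled coordinate for all constraints.
- Exponentials are reduced to linear systems as in [15, 16].
- The priors in the lower bound are those of [19, 20].

## 2 A Multi-Anchor Semi-Proximal Method

### 2.1 The situation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms of matrices, and $|\cdot|$ for the Euclidean norm of vectors. Arithmetic is exact. The notation $\tilde O$ hides powers of $\ln(mn/(\epsilon\delta))$, where $\delta$ is the failure probability.

**Assumptions.**

(A.1) Almost surely $\|A_i^\xi\|\le1$ for all $i$. We put $A_i=\mathbf EA_i^\xi$ and $A(y)=\sum_iy_iA_i$.

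(A.2) The function $h$ is convex and continuous on $\Delta_m$. We can evaluate it and compute its prox-mapping $\operatorname{argmin}_{y\in\Delta_m}\{\langle g,y\rangle+h(y)+a\sum_iy_i\ln y_i\}$ for $a>0$.

**Stochastic oracles.** We may draw independent samples $\xi$. A sample, once drawn, can be queried any number of times in two ways.

(C.1) A *product* takes $(\xi,i,v)$ and returns $A_i^\xi v$.

(C.2) A *row probe* takes $(\xi,a,v)$ and returns the $m$ numbers $(A_i^\xi v)_a$, $i\le m$.

Let $P(X)=\min_{y\in\Delta_m}\{\langle A(y),X\rangle+h(y)\}$. A feasible pair $(y,X)$ is an *$\epsilon$-saddle point* if $\lambda_{\max}(A(y))+h(y)-P(X)\le\epsilon$.

**Removing the trace constraint.** To avoid normalizing matrix exponentials, we use an exact penalty. Index $\Delta=\Delta_{2m}$ by pairs $(i,\pm)$, let $(\pi y)_i=y_{i,+}+y_{i,-}$, and set
$$B^\xi_{i,\pm}=\tfrac13(A_i^\xi\pm2I),\qquad \psi(y)=\tfrac13h(\pi y)-\tfrac23\sum_i(y_{i,+}-y_{i,-}).$$
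From now on a subscript on $B$ runs over all $2m$ pairs. We have $\|B_i^\xi\|\le1$. Define $B_i$ and $B(y)$ as above, and put
$$B^*X=(\langle B_i,X\rangle)_i,\qquad \Phi(y,X)=\langle B(y),X\rangle+\psi(y),\qquad f(X)=\min_{y\in\Delta}\Phi(y,X).$$
Then $3f(X)=P(X)-2|\operatorname{tr}X-1|$. Since $P$ is 1-Lipschitz in the trace norm, $f_*:=\max_{X\succeq0}f(X)=\mathrm{Opt}/3$, and for $X\succeq0$
$$f(X)\le f_*-\tfrac13|\operatorname{tr}X-1|,\qquad P(X/\operatorname{tr}X)\ge3f(X)\quad(X\ne0).\tag{2}$$
A prox-mapping of $\psi$ costs one prox-mapping of $h$, because the optimal split of $(\pi y)_i$ between the two signs is explicit.

**Distances.** For $U\succeq0$ and $X\succ0$ let
$$V(U,X)=\operatorname{tr}(U\ln U-U\ln X-U+X),\qquad d(U,X)=\|U^{1/2}-X^{1/2}\|_F.$$
Nonnegative vectors are treated as diagonal matrices.

### 2.2 The algorithm

Let $\ell=\lceil C_0\ln(mn/(\epsilon\delta))\rceil$ for a large absolute constant $C_0$, and set
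$$K=\ell^3,\quad\beta=\ell^7,\quad T=2^J\in[\ell^{11}/\epsilon,\,2\ell^{11}/\epsilon),\quad b=\ell^9T,\quad k_j=\ell^52^j.$$
Matrix iterates are never formed. We store the coefficients of their logarithms, which are linear combinations of $I$ and the sampled matrices. We use four routines.

**Batch$(y)$** returns the average of $b$ matrices $B_i^\xi$, each with a fresh $\xi$ and an independent $i\sim y$.

**Root$(W)$** returns a procedure that multiplies vectors by a fixed symmetric matrix $R\approx W^{1/2}$. It is built in Lemma 4.2.

**Sketch$(D,S,k)$** draws a standard Gaussian $\Omega\in\mathbb R^{n\times2k}$ and lets $Q$ be the orthogonal projector onto the range of $S\Omega$. It forms a list $\{w_l\}$ consisting of an orthonormal basis of that range and $k$ vectors $(I-Q)g/\sqrt k$, with independent standard Gaussian $g$. It returns $\sum_l(Dw_l)(Sw_l)^\top$ as a list of rank-one terms.

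**Probe$(\sum_lu_lv_l^\top)$** computes the *weight* $\omega=\sum_l|u_l||v_l|$. It picks a term $uv^\top$ with probability $|u||v|/\omega$, a row $a$ with probability $u_a^2/|u|^2$, and a fresh $\xi$, and forms
$$\Big(\omega\,\frac{|u|}{|v|}\,\frac{(B_i^\xi v)_a}{u_a}\Big)_i.\tag{3}$$
It averages $b$ independent copies of (3) and clips each coordinate to $[-2\omega,2\omega]$. It returns zero if $\omega=0$.

**Anchors.** For each level $j=0,\dots,J$, split $\{1,\dots,T\}$ into consecutive blocks of length $2^j$. In the first block the anchors are $(c_j,W_j)=(y_0,X_0)$. In each later block, $\ln c_j$ and $\ln W_j$ are the averages of $\ln y_t$ and $\ln X_t$ over the preceding block. We write $c_j(t),W_j(t)$ for the anchors in force at step $t$. Thus $c_0(t)=y_{t-1}$ and $W_0(t)=X_{t-1}$.

---

**Algorithm 1** Multi-Anchor Semi-Proximal Method for (1)

**Initialize** $X_0=I/n$ and $\mu=\epsilon/\ell$. While $\mu<1/\epsilon$, run the following *stage*.

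**[1]** Set $\alpha=\mu T/(3(J+2))$ and $\nu=2\mu/3$. Let $y_0$ be uniform, $G_0=\mathrm{Batch}(y_0)$ and $R_{J+1}=0$.

**[2]** For $t=1,\dots,T$:

(a) For $j=J,\dots,0$, if a level-$j$ block starts at $t$, update its anchors and set
$$R_j=\mathrm{Root}(W_j),\qquad E_j=\mathrm{Sketch}(R_j-R_{j+1},\,R_j+R_{j+1},\,k_j).$$

(b) Set $g_t=\mathrm{Probe}(\sum_jE_j)$ and
$$y_t=\operatorname*{argmin}_{y\in\Delta}\Big\{\langle g_t,y\rangle+\psi(y)+\beta\sum_j2^{-j}V(y,c_j)\Big\}.$$

(c) Set $G_t=\mathrm{Batch}(y_t)$ and
$$X_t=\operatorname*{argmin}_{X\succeq0}\Big\{-\langle2G_t-G_{t-1},X\rangle+\nu V(X,X_0)+\alpha\sum_j2^{-j}V(X,W_j)\Big\}.$$

**[3]** With bars denoting averages over $t=1,\dots,T$, set $X_+=\exp(\ln X_0+\bar G/\mu)$. Replace $(X_0,\mu)$ by $(X_+,2\mu)$.

**Output:** the point $\pi\bar y$ and the value estimate $3\psi(\bar y)$, with $\bar y$ taken from the first stage; and the matrix $\hat X/\operatorname{tr}\hat X$, where $\hat X=\mathrm{Sketch}(R,R,T)$ and $R=\mathrm{Root}(X_0)$ for the final $X_0$.

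---

The first stage already solves the problem, but its matrix solution is an average of $T$ exponentials. The later stages replace this average by a single exponential, which is cheap to factor approximately.

## 3 Complexity Results

### 3.1 Main Results

**Theorem 3.1.** *Assume (A.1)–(A.2) and let $\epsilon,\delta\in(0,1/3)$. Run Algorithm 1 with $\epsilon$ divided by a suitable absolute constant. With probability at least $1-\delta$ it returns an $\epsilon$-saddle point and an estimate of $\mathrm{Opt}$ with error at most $\epsilon$. The matrix is given as an explicit sum of $\tilde O(1/\epsilon)$ positive semidefinite rank-one terms. The algorithm uses*

- *$\tilde O(\epsilon^{-2})$ samples and row probes,*
- *$\tilde O(\epsilon^{-3})$ products,*
- *$\tilde O(\epsilon^{-1})$ prox-mappings and one evaluation of $h$,*
- *$\tilde O(n\epsilon^{-3}+m\epsilon^{-2})$ other arithmetic operations.*

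For the lower bound we strengthen the oracle. A *full query* $(\xi,v)$ returns all of $A_1^\xi v,\dots,A_m^\xi v$, so it can simulate either (C.1) or (C.2).

**Theorem 3.2.** *There are absolute constants $c,\epsilon_0>0$ such that for every $\epsilon\le\epsilon_0$ the following holds with some $n=O(1/\epsilon)$ and $m=O(1/\epsilon^2)$. Suppose a randomized algorithm estimates $\mathrm{Opt}$ within $\epsilon$, with probability at least $2/3$, on every instance of this size satisfying (A.1) with $h=0$. Then it makes at least*
$$c\,\epsilon^{-3}/\ln^2(1/\epsilon)$$
*full queries in the worst case. The same bound holds for finding $y\in\Delta_m$ with $\lambda_{\max}(A(y))\le\mathrm{Opt}+\epsilon$.*

### 3.2 When the matrices are deterministic and sparse

**Proposition 3.1.** *Let $A_1,\dots,A_m$ be symmetric with $\|A_i\|\le1$. Suppose each row has at most $s$ nonzero entries and can be read in $O(s)$ operations. Then, for given reals $b_i$, an $\epsilon$-saddle point of*
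$$\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{y\in\Delta_m}\ \sum_iy_i(\langle A_i,X\rangle-b_i),$$
*with $X$ factored as in Theorem 3.1, can be found with probability at least $1-\delta$ in*
$$\tilde O\big(ns/\epsilon^3+ms/\epsilon^2\big)$$
*operations. If single entries can be read in constant time and $\|A_i\|_F\le F$ with $F\ge1$, the second term may be replaced by $mF^2/\epsilon^2$.*

**Discussion.** Estimating a mean, which is the case $m=n=1$, already needs $\Omega(\epsilon^{-2})$ samples. Algorithm 1 is therefore optimal up to logarithms in both samples and queries. The bound of Proposition 3.1 is below the input size $mns$ once $m\gg\epsilon^{-3}$ and $n\gg\epsilon^{-2}$. Theorem 3.2 concerns the stochastic oracle and is not a lower bound on that running time. We do not treat nonlinear couplings, and we have not optimized the powers of $\ell$.

## 4 Technical Details

In Sections 4.1 and 4.2, constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We take $C_0$ large and $\epsilon$ below a small absolute constant. Then $J+2$, $2\ln(2mn)$ and the number of stages are at most $\ell$.

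### 4.1 Auxiliary Results

**Lemma 4.1.** *We have $d(U,X)^2\le V(U,X)$. Writing $d=d(U,X)$,*
$$\|U-X\|_1\le2d\sqrt{\min(\operatorname{tr}U,\operatorname{tr}X)}+d^2,\qquad\operatorname{tr}X\le2\operatorname{tr}U+2d^2.$$
*The maps $H\mapsto\operatorname{tr}e^H$ and $H\mapsto V(U,e^H)$ are convex.*

*Proof.* Let $(p_a,u_a)$ and $(q_b,v_b)$ be eigenpairs of $U$ and $X$. With weights $\langle u_a,v_b\rangle^2$, the quantity $V$ is the sum of $p_a\ln(p_a/q_b)-p_a+q_b$, and $d^2$ is the sum of $(\sqrt{p_a}-\sqrt{q_b})^2$. The inequality $\ln x\le x-1$ at $x=\sqrt{q_b/p_a}$ compares the terms.

For $D=U^{1/2}-X^{1/2}$ we have $U-X=DX^{1/2}+X^{1/2}D+D^2$. Cauchy–Schwarz and symmetry give the trace-norm bound. The trace bound is the triangle inequality for $\|\cdot\|_F$. Finally, $\operatorname{tr}e^H$ is convex, and $V(U,e^H)$ differs from it by an affine function. ∎

In particular $\|c_j\|_1\le1$, and $\operatorname{tr}W_j\le K$ if the earlier iterates of the stage have trace at most $K$.

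The update in step [2](c) is explicit:
$$\ln X_t-\ln X_0=\frac{2G_t-G_{t-1}+\alpha\sum_j2^{-j}(\ln W_j-\ln X_0)}{\nu+\alpha\sum_j2^{-j}}.$$
By induction, the coefficients of the sampled matrices in this expression have $\ell_1$ norm at most $3/\nu$. Each completed stage adds coefficients of norm $1/\mu$ to $\ln X_0$, and $\mu$ doubles. Hence every argument $W$ of Root has the form
$$\ln W=-(\ln n)I+\sum_{r=1}^Nw_rB^{(r)},\qquad\|w\|_1\le7\ell/\epsilon,\qquad N=\tilde O(\epsilon^{-2}),\tag{4}$$
where the $B^{(r)}$ are matrices already sampled.

**Lemma 4.2.** *For $W$ as in (4), Root can be implemented so that multiplying by $R$ costs $\tilde O(\epsilon^{-2})$ products and vector operations. If $\operatorname{tr}W\le K$, then $\|R-W^{1/2}\|_F\le T^{-2}$ with probability at least $1-e^{-\ell}$.*

*Proof.* By [15] (see also [16]), there is a polynomial $p$ of degree at most $\ell$ with
$$\sup_{x\ge0}\big|e^{-x}-p\big((1+x/\ell)^{-1}\big)\big|=O(\ell2^{-\ell}).$$
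Chebyshev interpolation computes one whose error is larger by a factor $O(\ln\ell)$. Let $L=I+((\ln K)I-\ln W)/(2\ell)$, so that $L\succeq I$. Then $\|W^{1/2}-\sqrt K\,p(L^{-1})\|=O(\sqrt K\ell^22^{-\ell})$.

Sampling $r$ with probability $|w_r|/\|w\|_1$ gives a symmetric unbiased estimate $\hat L$ of $L$ with $\|\hat L\|\le\kappa=O(1/\epsilon)$. Applying $\hat L$ costs one product. To approximate $x_*=L^{-1}v$, start at zero and iterate $x'=x-\eta(\hat Lx-v)$, with a fresh $\hat L$ each time and $\eta=1/(16\kappa^2)$. Then
$$\begin{aligned}\mathbf E|x'-x_*|^2&\le(1-2\eta+2\eta^2\kappa^2)|x-x_*|^2+2\eta^2\kappa^2|x_*|^2\\&\le(1-\eta)|x-x_*|^2+\tfrac\eta8|x_*|^2.\end{aligned}$$
After $\lceil3/\eta\rceil$ steps the mean squared error is at most $|x_*|^2/4$. Compute the residual $v-Lx$ exactly, using $N$ products, and repeat on the residual. After $q$ rounds the factor is $4^{-q}$.

Draw the random indices once and use them for every $v$. The procedure then applies a fixed matrix $Y$ with $\mathbf E\|Y-L^{-1}\|_F^2\le n4^{-q}$. It consists only of additions, scalings and multiplications by symmetric matrices, so the transposed program applies $Y^\top$ at the same cost.

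Set $R=\sqrt K\,p((Y+Y^\top)/2)$. Since $|p|\le2$ on $[0,1]$, the coefficients of $p$ are $2^{O(\ell)}$. Taking $q$ to be a large constant multiple of $\ell$ and applying Markov's inequality proves the claim. ∎

**Lemma 4.3.** *Let $D,S$ be symmetric, $k\ge\ell^2$, $\sigma=\|D\|_F\|S\|_F$, and $e=B^*(\mathrm{Sketch}(D,S,k)-DS)$. Outside an event of probability $O(e^{-\ell})$ determined by $\Omega$,*
$$\mathbf E[e_i\mid\Omega]=0,\qquad\mathbf E[e_i^2\mid\Omega]=O(\sigma^2/k^2).$$
*Outside a further event of probability $O(me^{-\ell})$, we have $\|e\|_\infty=O(\ell\sigma/k)$ and the sketch has weight at most $2\sigma$.*

*Proof.* The Gaussian range finder with rank and oversampling both equal to $k$ satisfies
$$\|(I-Q)S\|=O(\|S\|_F/\sqrt k)$$
with probability at least $1-6e^{-k}$ [17, Corollary 10.9]. If $2k>n$, the left side is zero almost surely.

Put $M_i=(I-Q)SB_iD(I-Q)$, so that $\|M_i\|_F=O(\sigma/\sqrt k)$. The error $e_i$ is the average of $k$ independent copies of $g^\top M_ig-\operatorname{tr}M_i$. It has mean zero and variance at most $2\|M_i\|_F^2/k$. By the Hanson–Wright inequality it is $O(\ell\|M_i\|_F/\sqrt k)$ except with probability $O(e^{-\ell})$.

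The same inequality gives $\sum_l|Dw_l|^2\le2\|D\|_F^2$ and $\sum_l|Sw_l|^2\le2\|S\|_F^2$ except with probability $e^{-\Omega(k)}$. Cauchy–Schwarz then bounds the weight. ∎

**Lemma 4.4.** *Let $\eta_1,\eta_2,\dots\in\mathbb R^{2m}$ be adapted, with $\|\eta_r\|_\infty\le\rho$ and $\rho\ge1$. Let the numbers $v_r$ and the vectors $z_r\ge0$ be predictable, with $\|z_r\|_1\le1$. Suppose $|\mathbf E_{r-1}\eta_{r,i}|\le v_r$ and $\mathbf E_{r-1}\eta_{r,i}^2\le v_r$ for all $i$. Put*
$$Z_r(y)=\langle\eta_r,y-z_r\rangle+\sum_iz_{r,i}\eta_{r,i}^2.$$
*With probability at least $1-2me^{-\ell}$, for all $r'$ and all $y\in\Delta$,*
$$\sum_{r\le r'}Z_r(y)\le3\rho^2\ell+6\sum_{r\le r'}v_r.$$

*Proof.* The sums are affine in $y$, so it suffices to treat the vertices. For a vertex, $|Z_r|\le3\rho^2$, $\mathbf E_{r-1}Z_r\le3v_r$ and $\mathbf E_{r-1}Z_r^2\le9\rho^2v_r$. Take $\lambda=1/(3\rho^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbf E_{r-1}e^{\lambda Z_r}\le e^{6\lambda v_r}$. Apply the maximal inequality for nonnegative supermartingales and a union bound. ∎

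### 4.2 Proof of Theorem 3.1

Define
$$M_\mu(X_0)=\max_{U\succeq0}\{f(U)-\mu V(U,X_0)\}.$$
We analyze a stage that starts with
$$M_\mu(X_0)\ge f_*-\epsilon.\tag{5}$$
Let $U_*$ attain this maximum. By (2), Lemma 4.1 and $\mu\ge\epsilon/\ell$,
$$f(U_*)\ge f_*-\epsilon,\quad\mu V(U_*,X_0)\le\epsilon,\quad\operatorname{tr}U_*\le2,\quad\operatorname{tr}X_0\le4+2\ell\le K.\tag{6}$$

Each probability bound below is applied conditionally on the past. It is applied only while all earlier traces are at most $K$ and no earlier bound has failed; afterwards the martingale increments are replaced by zero. Over all stages the failure probabilities sum to $\mathrm{poly}(m,n,\ell,1/\epsilon)e^{-\ell}\le\delta$. We work outside this failure event.

In steps 1°–3°, fix $\tau\le T$ such that $\operatorname{tr}X_t\le K$ for all $t<\tau$. Sums over $t$ run from $1$ to $\tau$. Put
$$\mathcal D_y=\sum_{t,j}2^{-j}d(y_t,c_j(t))^2,\qquad\mathcal D_X=\sum_{t,j}2^{-j}d(X_t,W_j(t))^2.$$

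**1°. The proximal steps.** The point $y_t$ has positive entries, because $\psi$ is finite and convex and the entropy has infinite slope at the boundary. Its optimality gives, for $y\in\Delta$,
$$\langle g_t,y_t-y\rangle+\psi(y_t)-\psi(y)\le\beta\sum_j2^{-j}\big[V(y,c_j(t))-V(y,y_t)-V(y_t,c_j(t))\big].$$
By the convexity in Lemma 4.1, the average of $V(y,y_t)$ over a complete block is at least the distance from $y$ to the next anchor. So the first two terms telescope at each level. An incomplete last block contributes at most the distance from $y$ to its own anchor. Since $V(y,y_0)\le\ln(2m)$,
$$\sum_t\big[\langle g_t,y_t-y\rangle+\psi(y_t)-\psi(y)\big]\le\ell^9-\beta\mathcal D_y.\tag{7}$$
The same argument applies to $X_t$. Keeping the last term at level zero, we get for all $U\succeq0$
$$\begin{aligned}\sum_t\big[\langle2G_t-G_{t-1},U-X_t\rangle&+\nu V(X_t,X_0)-\nu V(U,X_0)\big]\\&\le\alpha(J+1)V(U,X_0)-\alpha V(U,X_\tau)-\alpha\mathcal D_X.\end{aligned}\tag{8}$$

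**2°. The errors.** Let $N_t=G_t-B(y_t)$. The matrix Azuma inequality [18, Theorem 7.1] says that a symmetric martingale with $r$ increments of norm at most $a$ has norm $O(a\sqrt{r\ell})$, except with probability $2ne^{-\ell}$. Each sample contributes an increment of norm at most $2/b$. With $b=\ell^9T$, this inequality and its scalar case give
$$\|N_t\|\le T^{-1/2}\ \ (0\le t\le\tau),\qquad\Big\|\sum_tN_t\Big\|\le1,\qquad\Big|\sum_t\langle N_t,X_{t-1}\rangle\Big|\le1.\tag{9}$$

Consider next a level-$j$ sketch, with $D=R_j-R_{j+1}$ and $S=R_j+R_{j+1}$. Both have Frobenius norm at most $3\sqrt K$. Since each $B_i$ is symmetric, $B^*(DS)=B^*(R_j^2-R_{j+1}^2)$. These terms telescope to $B^*R_0^2$, and $\|R_0^2-X_{t-1}\|_1\le1/T$. Therefore
$$g_t=B^*X_{t-1}+\chi_t+\zeta_t+\sum_j2^{-j}\eta_j(t),\qquad\|\chi_t\|_\infty\le1/T.\tag{10}$$
Here $\zeta_t$ is the error of Probe, and $\eta_j(t)$ is $2^j$ times the error of the current level-$j$ sketch. We apply Lemma 4.4 to both kinds of error, in the order in which they are generated, with $\rho=54\ell^4$.

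*Sketch errors.* Each sketch is listed once, with $z_r=c_j$. By Lemma 4.3 and $k_j=\ell^52^j$, each coordinate of its scaled error has mean zero and variance at most $\|D\|_F^2$. Clipping these coordinates to $[-1,1]$ changes nothing on our event. After clipping, the absolute mean and the second moment are both at most $v_r=\|D\|_F^2$.

*Probe errors.* Here $z_r=y_{t-1}$, and $\omega\le18\ell^4$ by Lemma 4.3. Coordinate $i$ of (3) has mean $\theta_i=\langle B_i,\sum_jE_j\rangle\in[-\omega,\omega]$. Its second moment is at most $\omega^2$, because $|B_i^\xi v|\le|v|$. Let $x$ be the average of the $b$ copies. Clipping does not increase $|x-\theta_i|$, and it moves $x$ by at most $(x-\theta_i)^2/\omega$. Hence
$$|\zeta_{t,i}|\le3\omega,\qquad|\mathbf E\zeta_{t,i}|\le\omega/b,\qquad\mathbf E\zeta_{t,i}^2\le\omega^2/b,$$
and we may take $v_r=1/T$.

We now bound $\sum_rv_r$. For $j<J$, the anchors $W_j$ and $W_{j+1}$ are constant on a level-$j$ block. If the block is complete, the triangle inequality gives
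$$d(W_j,W_{j+1})^2\le2\cdot2^{-j}\sum_{t\in\text{block}}\big[d(X_t,W_j)^2+d(X_t,W_{j+1})^2\big].$$
The right sides sum to at most $6\mathcal D_X$, and $\|D\|_F^2\le2d(W_j,W_{j+1})^2+8T^{-4}$. The incomplete blocks and the level-$J$ block number at most $J+1$, and each has $\|D\|_F^2\le9K$. Thus
$$\sum_rv_r\le12\mathcal D_X+O(\ell^4).\tag{11}$$

For any $z\ge0$, write $y_t-z=2\sqrt z\,u+u^2$ coordinatewise, with $u=\sqrt{y_t}-\sqrt z$. This gives, for any vector $\eta$,
$$\langle\eta,y-y_t\rangle\le\langle\eta,y-z\rangle+\sum_iz_i\eta_i^2+(1+\|\eta\|_\infty)\,d(y_t,z)^2.$$
Apply this to the sketch and probe errors in (10) and sum over $t$. A sketch whose block is complete receives total weight one. For each incomplete block, raising the weight to one changes the sum by at most $|Z_r(y)|\le3$. Lemma 4.4 and (11) now yield, for all $y\in\Delta$,
$$\sum_t\langle g_t-B^*X_{t-1},y-y_t\rangle\le O(\ell^9)+72\mathcal D_X+O(\ell^4)\mathcal D_y.\tag{12}$$

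**3°. The coupling.** Let $q_t=\langle G_t-B(y),X_t-U\rangle$. Direct expansion gives
$$\begin{aligned}\langle G_t,U\rangle-\langle B(y),X_t\rangle={}&\langle2G_t-G_{t-1},U-X_t\rangle+\langle B^*X_{t-1},y_t-y\rangle+\langle N_t,X_{t-1}\rangle\\&+q_t-q_{t-1}+\langle G_t-G_{t-1},X_t-X_{t-1}\rangle.\end{aligned}$$
By (9), $\|G_t-G_{t-1}\|\le\min\{2,\ 2d(y_t,y_{t-1})+2T^{-1/2}\}$. By Lemma 4.1, the last term is therefore at most
$$8d(y_t,y_{t-1})^2+8/T+(K+2)\,d(X_t,X_{t-1})^2.$$
The same lemma gives $|q_0|\le2K+4V(U,X_0)$. If $\min(\operatorname{tr}U,\operatorname{tr}X_\tau)\le K$, it also gives $|q_\tau|\le2K+4V(U,X_\tau)$.

Combine these bounds with (7), (8), (9) and (12). Since $\beta=\ell^7$ and $\alpha\ge\ell^9/3$, the coefficients of $\mathcal D_y$ and $\mathcal D_X$ are negative, and these terms can be dropped. For all $y\in\Delta$ and all $U\succeq0$ with $\min(\operatorname{tr}U,\operatorname{tr}X_\tau)\le K$, we obtain
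$$\begin{aligned}\sum_t\big[\langle G_t,U\rangle+\psi(y_t)-\Phi(y,X_t)&+\nu V(X_t,X_0)\big]+\tfrac\alpha2V(U,X_\tau)\\&\le T\mu V(U,X_0)+O(\ell^9).\end{aligned}\tag{13}$$
Here we used $T\nu+\alpha(J+2)=T\mu$.

**4°. The traces stay bounded.** In (13) take $U=U_*$, and let $y$ minimize $\sum_t\Phi(y,X_t)$. This sum is then at most $\tau f_*$. By (6) and (9),
$$\sum_t[\langle G_t,U_*\rangle+\psi(y_t)]\ge\tau(f_*-\epsilon)-2.$$
Consequently
$$V(U_*,X_\tau)\le\frac2\alpha\big(2T\epsilon+O(\ell^9)\big)=O(\ell^2).$$
Lemma 4.1 gives $\operatorname{tr}X_\tau=O(\ell^2)\le K$. By induction on $\tau$, all traces in the stage are at most $K$. Hence (13) holds at $\tau=T$ for every $U\succeq0$.

**5°. Passing to the next stage.** Put $\varphi(U)=\langle\bar G,U\rangle+\psi(\bar y)-\mu V(U,X_0)$. Divide (13) by $T$, use convexity of $\psi$ and $V(\cdot,X_0)$, and minimize $\Phi(y,\bar X)$ over $y$. Together with (9), this gives, for some $\vartheta=O(\ell^9/T)=O(\epsilon/\ell^2)$,
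$$\varphi(U)\le f(\bar X)-\nu V(\bar X,X_0)+\vartheta\qquad\text{for all }U\succeq0,\tag{14}$$
$$\varphi(U)\ge f(U)-\mu V(U,X_0)-\vartheta\qquad\text{if }\operatorname{tr}U\le K.\tag{15}$$
By the definition of $X_+$, we have $\varphi(U)=\varphi(X_+)-\mu V(U,X_+)$. Using (14) at $X_+$ and (15) at $\bar X$,
$$\mu V(\bar X,X_+)\le(\mu-\nu)V(\bar X,X_0)+2\vartheta.$$
Using both at $U_*$,
$$M_\mu(X_0)\le f(\bar X)-\nu V(\bar X,X_0)+2\vartheta.$$
Since $2(\mu-\nu)=\nu$, it follows that
$$M_{2\mu}(X_+)\ge f(\bar X)-2\mu V(\bar X,X_+)\ge M_\mu(X_0)-6\vartheta.$$
Initially $M_\mu(I/n)\ge f_*-\mu\ln n\ge f_*-\epsilon/2$. The at most $\ell$ stages lose $O(\epsilon/\ell)\le\epsilon/2$ in total. So (5) holds at the start of every stage and at termination.

**6°. The outputs.** At termination $\mu\ge1/\epsilon$, so (6) gives $d(U_*,X_0)\le\epsilon$. By Lemma 4.1, $\|U_*-X_0\|_1=O(\epsilon)$. Lemmas 4.2 and 4.3 give $\|B^*(\hat X-X_0)\|_\infty=O(\epsilon)$, so $f(\hat X)\ge f_*-O(\epsilon)$. The matrix $\hat X$ is a sum of at most $3T$ positive semidefinite rank-one terms. By (2) it is nonzero, and $P(\hat X/\operatorname{tr}\hat X)\ge\mathrm{Opt}-O(\epsilon)$.

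In the first stage, apply (14) to all $U$ of trace one. Using (9) and $V(U,I/n)\le\ln n$, we get
$$\lambda_{\max}(A(\pi\bar y))+h(\pi\bar y)\le\mathrm{Opt}+O(\epsilon).$$
In that stage, (14) and (15) also give $|\varphi(X_+)-f_*|=O(\epsilon)$. Moreover $\varphi(X_+)=\psi(\bar y)+\mu(\operatorname{tr}X_+-1)$, and $\operatorname{tr}X_+\le4+2\ell$ by (6) for the next stage. Hence $|3\psi(\bar y)-\mathrm{Opt}|=O(\epsilon)$.

**7°. The cost.** A stage makes $T/2^j$ sketches at level $j$. These need $O(\sum_jk_jT/2^j)=\tilde O(1/\epsilon)$ multiplications by matrices $R_j$. By Lemma 4.2 they cost $\tilde O(\epsilon^{-3})$ products and $\tilde O(n\epsilon^{-3})$ operations. Orthogonalization and sampling tables cost $O(\sum_jnk_j^2T/2^j)=\tilde O(n\epsilon^{-2})$.

Batch and Probe use $O(Tb)=\tilde O(\epsilon^{-2})$ samples and row probes, with $\tilde O(m)$ operations each. There are $T$ prox-mappings, and updating the stored coefficients costs $\tilde O(\epsilon^{-2})$ per step. Summing over at most $\ell$ stages and the final sketch completes the proof. ∎

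### 4.3 Proof of Theorem 3.2

**1°. The instances.** Let $p=2\lceil\log_2(1/\epsilon)\rceil+8$. By [19] and [20, Lemma 1], there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree up to order $p$ and for which
$$4\gamma:=\int|x|\,d\mu_1-\int|x|\,d\mu_0=\Omega(1/p).$$
Put $\rho=\int|x|\,d\mu_0+\gamma\le1$. Let $k$ be the largest power of two not exceeding $\gamma/(75\epsilon)$.

Index the coordinates of $\mathbb R^k$ by binary strings. For strings $a,a'$, consider the signed permutation $e_x\mapsto(-1)^{\langle a',x\rangle}e_{x\oplus a}$. This gives $k^2$ orthogonal matrices $\Gamma_1,\dots,\Gamma_{k^2}$ with $\langle\Gamma_r,\Gamma_{r'}\rangle=k\,\mathbf 1\{r=r'\}$.

Under hypothesis $\iota\in\{0,1\}$, draw $\theta_1,\dots,\theta_{k^2}$ independently from $\mu_\iota$ and set
$$C=k^{-2}\sum_r\theta_r\Gamma_r.$$
A sample is a $k\times k$ matrix $Z_\xi$ with independent $N(0,1/(9k))$ entries, replaced by zero if its norm exceeds one. The matrices $A_i^\xi$ are the dilations of
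$$\tfrac13(C+Z_\xi\pm\rho\Gamma_r),\qquad r\le k^2.$$
Thus $n=2k$, $m=2k^2$, assumption (A.1) holds, and $\mathbf EZ_\xi=0$ by symmetry.

As $y$ ranges over $\Delta_m$, the matrix $A(y)$ is the dilation of
$$E_y=\tfrac13\sum_r(k^{-2}\theta_r-z_r)\Gamma_r,$$
where $z$ ranges over the $\ell_1$ ball of radius $\rho$. We have
$$\lambda_{\max}(A(y))=\|E_y\|\ge\frac{\|E_y\|_F}{\sqrt k}=\frac{|k^{-2}\theta-z|}{3}\ge\frac{k^{-2}\|\theta\|_1-\rho}{3k}.$$
By Chebyshev's inequality, $k^{-2}\|\theta\|_1$ is within $\gamma$ of its mean with probability $1-o(1)$ as $\epsilon\to0$. On that event:

- under hypothesis 0, $\mathrm{Opt}=0$;
- under hypothesis 1, $\|E_y\|_F/\sqrt k\ge2\gamma/(3k)\ge50\epsilon$ for every $y$, so $\mathrm{Opt}\ge50\epsilon$.

An estimate of $\mathrm{Opt}$ within $\epsilon$ therefore identifies the hypothesis.

An $\epsilon$-optimal $y$ does so too, after $O(\epsilon^{-2})$ more queries. Averaging $\lceil\epsilon^{-2}\rceil$ fresh samples defines a matrix $\hat E$ with $\|\hat E-E_y\|_F\le10\epsilon\sqrt k$, with probability at least $0.99$. Then $\|\hat E\|_F/\sqrt k$ is at most $11\epsilon$ under hypothesis 0 and at least $40\epsilon$ under hypothesis 1. Multiplying $\hat E$ by a constant number of Gaussian vectors estimates $\|\hat E\|_F^2$ within a factor two with probability at least $0.99$, again by Chebyshev's inequality.

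Either task thus yields a test that is correct with probability at least $0.6$ under each hypothesis. We show that no such test makes only $q\le pk^3/200$ full queries. Since $pk^3=\Omega(\epsilon^{-3}/\ln^2(1/\epsilon))$, this proves the theorem.

**2°. Information about one coordinate.** An untruncated sample has norm above one with probability at most $e^{-k/2}$. Removing the truncation therefore changes each error probability by at most $qe^{-k/2}=o(1)$, and we remove it.

Fix the internal randomness of the test, an index $r$, and all coordinates of $\theta$ except $\theta_r$. A full query amounts to one right product and one left product with $C+Z_\xi$. These are linear measurements of that matrix.

Orthonormalize the measurements within each sample, in the order made. After subtracting known terms and rescaling, a new unit direction $E$ yields an observation
$$x=\theta_r\,a+N(0,1),\qquad a=3k^{-3/2}\langle\Gamma_r,E\rangle.$$
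Here $a$ is determined by the past, and the noise is independent of the past.

For one sample, let $\Pi_R$ and $\Pi_L$ project onto the spans of its right and left query vectors. The projection of $\Gamma_r$ onto the span of the measurements is $\Gamma_r\Pi_R+\Pi_L\Gamma_r(I-\Pi_R)$. Because $\Gamma_r$ is orthogonal, the squared Frobenius norm of this projection is at most $\operatorname{rank}\Pi_R+\operatorname{rank}\Pi_L$. Summing over samples, every transcript satisfies
$$\sum a^2\le18q/k^3\le\Lambda:=p/(4e).$$

Append one more observation so that $\sum a^2=\Lambda$ exactly, and let $S=\sum ax$. The likelihood ratio with respect to $\theta_r=0$ is $\exp(\theta_rS-\theta_r^2\Lambda/2)$. It has mean one for every real $\theta_r$, so $S\sim N(0,\Lambda)$ when $\theta_r=0$.

Let $\mathrm{TV}_r$ be the total variation distance between the transcripts for $\theta_r\sim\mu_0$ and for $\theta_r\sim\mu_1$. With $\lambda=\mu_1-\mu_0$, Cauchy–Schwarz gives
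$$\begin{aligned}4\,\mathrm{TV}_r^2&\le\mathbf E\Big(\int e^{uS-u^2\Lambda/2}\,d\lambda(u)\Big)^2=\iint e^{uu'\Lambda}\,d\lambda(u)\,d\lambda(u')\\&=\sum_{j>p}\frac{\Lambda^j}{j!}\Big(\int u^j\,d\lambda\Big)^2\le4\sum_{j>p}\Big(\frac{e\Lambda}{j}\Big)^j\le4\cdot4^{-p}.\end{aligned}$$
Hence $\mathrm{TV}_r\le2^{-p}$.

**3°. All coordinates.** Change the prior from $\mu_0$ to $\mu_1$ one coordinate at a time. The bound in 2° holds for every value of the other coordinates and of the internal randomness. So the transcripts under the two hypotheses are within total variation $k^22^{-p}\le1/256$. A test that is correct with probability $0.6-o(1)$ under both needs distance at least $0.2-o(1)$. This is a contradiction for small $\epsilon$. ∎

### 4.4 Proof of Proposition 3.1

Apply Theorem 3.1 with $A_i^\xi=A_i$ and $h(y)=-\sum_ib_iy_i$. A product costs $O(ns)$ operations, a row probe costs $O(ms)$, and a prox-mapping costs $O(m)$. This gives the first bound.

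For the second, note that the proof uses only two properties of the average in Probe before clipping: each coordinate is unbiased, and its variance is at most $\omega^2/b$. The contribution of $\pm2I/3$ can be computed exactly.

For the contribution of $A_i$, choose a term $uv^\top$ as before. Then choose an entry $(a,a')$ with probability $u_a^2v_{a'}^2/(|u|^2|v|^2)$ and use the estimate
$$\omega\,|u||v|\,\frac{(A_i)_{aa'}}{u_av_{a'}}.$$
It is unbiased, and its second moment is at most $\omega^2F^2$. Averaging $b\lceil F^2\rceil$ copies gives the required variance, at a cost of $\tilde O(m)$ per copy. ∎
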